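\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\Dir}{Dir}
\newcommand{\Var}{\operatorname{Var}_{\mathcal{H}_{k_X}}}

\title{\bf A Short Proof of the Robust-MEM Generalisation Bound:\\
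The Berkson and Classical Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression fitted to noisy covariates can misrepresent how the response
depends on the true ones. The Robust-MEM method of Dellaporta and Damoulas
replaces each noisy covariate by a Dirichlet Process (DP) draw and then
minimises a Maximum Mean Discrepancy (MMD). Their main theorem bounds its
generalisation error under Berkson measurement error. We give a self-contained
proof of about a page, under the same assumptions and with a strictly smaller
bound. The proof averages over the data and the DP draws together. This removes
the comparison with the unobserved sample, and no stick-breaking series is
needed. The same argument handles Classical error. There the original bound is
false as stated: we prove it with three corrections and show that none of the
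three can be omitted.
\end{abstract}

\section{Introduction}

Covariates such as an absorbed dose or a long-term exposure are seldom recorded
exactly, and the resulting measurement error (ME) can bias a regression
\citep{carroll}. \citet{dd}, henceforth DD, proposed a Bayesian Nonparametric
Learning (NPL) method for this problem, called Robust-MEM. Their Theorem 4.1
bounds its generalisation error under Berkson ME by a sampling term, a prior
specification term and a term for the size of the ME. Their Theorem 4.2 is the
counterpart for Classical ME.

The original proof of the Berkson bound uses five lemmas. Two are imported from
earlier work, and two contain lengthy expansions of stick-breaking series.
Three further lemmas treat the Classical case. We derive both cases from two
short lemmas, proved here in full. Beyond elementary Hilbert space theory, the
only result we quote is the conjugacy of the DP, which is already needed to
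define the method.

\subsection{Paper outline}
Section \ref{sec-me} describes the two error models and earlier work. Sections
\ref{sec-npl} and \ref{sec-method} recall the DP and the estimator, and explain
the idea of the proof. Section \ref{sec-theory} states the results. Appendix
\ref{app-proofs} contains the proofs, of which Sections \ref{app-common} and
\ref{app-berk} are all that the main theorem requires. Appendix
\ref{app-counter} contains the counterexamples.

\subsection{Notation}
Covariates lie in a Borel set $\X\subseteq\R^d$ and responses in a topological
space $\Y$. We write $\P_X\times\P_{Y\mid X}$ for the joint law with the
indicated marginal and conditional, $\delta_x$ for a point mass, and $\E\Q$ for
the mean of a random probability measure $\Q$. A bounded measurable kernel
$\kappa$ has a Reproducing Kernel Hilbert Space (RKHS) $\mathcal H_\kappa$, and
we set
\[
\mu_\Q:=\int\kappa(z,\cdot)\,\Q(dz),\qquad
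\MMD_\kappa(\Q,\Q'):=\|\mu_\Q-\mu_{\Q'}\|_{\mathcal H_\kappa}.
\]
Vector integrals are taken in the weak sense. Since
$\langle\mu_\Q,\mu_{\Q'}\rangle=\iint\kappa\,d\Q\,d\Q'$, our exchanges of
expectations and inner products are instances of Fubini's theorem for bounded
functions. The kernels $k_X$ and $k_Y$ have feature maps
$\phi_X(x):=k_X(x,\cdot)$ and $\phi_Y(y):=k_Y(y,\cdot)$, and
$k_X^2(x,x'):=k_X(x,x')^2$. The RKHS variance of $\Q$ is
$\Var[\Q]:=\int\|\phi_X(x)-\mu_\Q\|^2\,\Q(dx)$.

\subsection{Berkson and Classical Measurement Error}\label{sec-me}
Let $(w_i,x_i,y_i)$, $i=1,\dots,n$, be independent triples, of which only
$(w_i,y_i)$ is observed. Given $(w_i,x_i)$, the response $y_i$ has law
$\P^0_{Y\mid X=x_i}$. Let $N\sim\F_N^0$ denote the ME.
\begin{itemize}
\item \texttt{Berkson}: the $w_i$ are fixed design points and $x_i=w_i+\nu_i$,
where the $\nu_i$ are copies of $N$.
\item \texttt{Classical}: the triples are copies of $(W,X,Y)$, where $W=X+N$
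and $N$ is independent of $X$.
\end{itemize}

\paragraph{Minimum MMD Estimation}
\citet{briol} and \citet{ca} obtained $n^{-1/2}$ bounds for minimum MMD
estimators. The first half of our Lemma \ref{lem-var} is the usual variance
calculation of that literature, applied to random measures instead of point
masses. \citet{ag} treated regression, using conditional mean operators to
change the law of the covariate. Equation \eqref{eq-operator} below reproduces
their argument.

\paragraph{MMD Approaches to ME}
DD build on the MMD posterior bootstrap of \citet{dkdb}. From DD we keep the use
of translation invariance and the variance identity \eqref{eq-prior}.
\citet{chen} later obtained bounds and consistency for a different estimator,
whose DP is placed on the joint law of covariate and response. \citet{vash}
assume a known noise law and convolve the model with it before computing the
MMD. We know of no proof of the bounds of DD other than the original one.

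\section{Bayesian Nonparametric Learning}\label{sec-npl}
In NPL \citep{lyddon,fong}, a posterior sample of the parameter is produced by
drawing a distribution from a DP posterior and minimising a loss under that
draw. The underlying fact is conjugacy \citep{ferguson}: if
$\Q\sim\DP(\alpha,\F)$ and $Z\mid\Q\sim\Q$, then $\E\Q=\F$ and
$\Q\mid Z\sim\DP\big(\alpha+1,(\delta_Z+\alpha\F)/(\alpha+1)\big)$. Hence two
conditionally independent draws $Z,Z'$ from $\Q$ satisfy
\begin{equation}\label{eq-urn}
Z\sim\F,\qquad Z'\mid Z\sim\frac{\delta_Z+\alpha\F}{\alpha+1}.
\end{equation}
These are the first two steps of the urn of \citet{bm}, and a standard way to
obtain the variance of a DP mean.

\section{Methodology}\label{sec-method}
\subsection{Robust-MEM with the Maximum Mean Discrepancy}
Fix a regression model $\{\P_{g(\theta,x)}:\theta\in\Theta,\ x\in\X\}$ of laws
on $\Y$, measurable in $x$. Fix also $c\ge0$ and prior centring measures $\F_w$
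on $\X$, measurable in $w$. Under Berkson ME, $\F_w$ is the translate by $w$ of
a prior error law $\F_N$. Under Classical ME, DD obtain $\F_w=\F_{X\mid w}$
from Bayes' rule; our proof allows any choice. Given all the triples, draw
independently
\[
\P^i\sim\DP(c+1,\F'_{w_i}),\qquad \F'_w:=\frac{c\,\F_w+\delta_w}{c+1},
\]
and form
\[
\P_{XY}:=\frac1n\sum_{i=1}^n\P^i\times\delta_{y_i},\qquad
\P_X:=\frac1n\sum_{i=1}^n\P^i,\qquad
\P_\theta:=\P_X\times\P_{g(\theta,\cdot)}.
\]
The Robust-MEM sample $\theta^\star$ is a minimiser of
$\widehat L(\theta):=\MMD_k(\P_{XY},\P_\theta)$. As in DD, a measurable
minimiser is taken to exist.

\subsection{Choice of Decomposition}
DD reach $\P_{XY}$ from the true law by way of the unobserved empirical measure
$\frac1n\sum_i\delta_{(x_i,y_i)}$. They therefore bound the fluctuation of the
data and that of the DP draws separately. However, the summands
$\P^i\times\delta_{y_i}$ are themselves independent random probability
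measures. Their average is within $n^{-1/2}$ of its mean in expected MMD,
whatever their distribution, so one estimate covers both sources of randomness.
The DP variance is then needed only for $\P_X$, where \eqref{eq-urn} supplies
it. What remains is a bias. It is bounded by a convex function of the centring
measure, and convexity produces the prior term and the ME term together.

\section{Generalisation Error of Robust-MEM with the MMD}\label{sec-theory}
\subsection{Target Distribution \& Assumptions}
In both error models, let $\P^0$ be the average of the laws of the pairs
$(x_i,y_i)$ and let $\P_X^0$ be its first marginal (DD write $\P_X^{0,n}$ in
the Berkson case). Put $\P^0_\theta:=\P_X^0\times\P_{g(\theta,\cdot)}$ and
$L(\theta):=\MMD_k(\P^0,\P^0_\theta)$. The generalisation error is
\[
\Err:=\E\,L(\theta^\star)-\inf_{\theta\in\Theta}L(\theta),
\]
where the expectation is over the data and the DP draws. We group the four
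assumptions of DD into two.

\begin{assumption}\label{asm-k}
The kernel is $k((x,y),(x',y'))=k_X(x,x')k_Y(y,y')$, where $k_X$ and $k_Y$ are
measurable kernels with $|k_X|,|k_Y|\le1$. Moreover, $k_X(x,x')=\psi(x-x')$ for
a continuous positive-definite function $\psi$ on $\R^d$.
\end{assumption}

\begin{assumption}\label{asm-op}
There are linear operators $\mathcal C_\theta:\mathcal H_{k_X}\to\mathcal H_{k_Y}$
with $\mathcal C_\theta\phi_X(x)=\mu_{\P_{g(\theta,x)}}$ for all $x\in\X$ and
$\theta\in\Theta$, and $\Lambda:=\sup_\theta\|\mathcal C_\theta\|<\infty$.
\end{assumption}

Through $\psi$, both $\MMD_{k_X}$ and $\MMD_{k_X^2}$ are defined for all laws
on $\R^d$. Neither changes when its two arguments are translated by the same
vector.

\subsection{Main results}

\begin{theorem}[\texttt{Berkson}]\label{thm-berk}
Under Assumptions \ref{asm-k} and \ref{asm-op},
\begin{align*}
\Err\le{}&\frac1{\sqrt n}\left(2+\frac{2\Lambda}{\sqrt{c+2}}\right)\\
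&+\frac{2c}{c+1}\left(\Lambda\MMD_{k_X^2}(\F_N^0,\F_N)
 +\sqrt{\Var[\F_N^0]+\MMD^2_{k_X}(\F_N^0,\F_N)}\right)\\
&+\frac{2}{c+1}\left(\Lambda\MMD_{k_X^2}(\F_N^0,\delta_0)
 +\sqrt{2\MMD_{k_X}(\F_N^0,\delta_0)}\right).
\end{align*}
\end{theorem}

The bound in Theorem 4.1 of DD is this right-hand side plus $2/\sqrt{n(c+2)}$,
so their theorem follows for every $n$ and $c$. The extra term is the cost of
treating the two sources of randomness separately.

For the Classical case, fix $s\in[0,1]$ such that $k_Y\ge-s$. One can take
$s=0$ for Gaussian, Laplace and Mat\'ern kernels, and $s=1$ in all cases.

\begin{theorem}[\texttt{Classical}]\label{thm-class}
Let $\F:=\frac1n\sum_i\F_{w_i}$. Under Assumptions \ref{asm-k} and \ref{asm-op},
\begin{align*}
\Err\le{}&\frac1{\sqrt n}\left(2+\frac{2\Lambda}{c+1}
 +\frac{2\Lambda}{\sqrt{c+2}}\right)\\
&+\frac{2c}{c+1}\left(\Lambda\,\E\MMD_{k_X^2}(\P_X^0,\F)
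 +\sqrt{1+s}\,\sqrt{\Var[\P_X^0]+\E\MMD^2_{k_X}(\P_X^0,\F_W)}\right)\\
&+\frac{2}{c+1}\left(\Lambda\MMD_{k_X^2}(\F_N^0,\delta_0)
 +\sqrt{2\MMD_{k_X}(\F_N^0,\delta_0)}\right).
\end{align*}
\end{theorem}

Theorem 4.2 of DD leaves the random $w_i$ on its right-hand side. We have
averaged over them, placing the second expectation under the square root as
their proof does. Apart from this, their statement differs from ours in three
places:
\begin{enumerate}
\item[(a)] it has $2/\sqrt{c+2}$ instead of the leading $2$ in the first line;
\item[(b)] it has no factor $\Lambda$ in the last line;
\item[(c)] it has no factor $\sqrt{1+s}$, which matters only if $k_Y$ takes
negative values.
\end{enumerate}
The term in (a) and the factor in (b) occur in their proof but are lost in its
last display. Difference (c) comes from their Lemma D.7, which treats $x_i$ as
independent of $\F_{w_i}$. No other proof can recover the original statement.

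\begin{proposition}\label{prp-counter}
Each of the changes (a), (b) and (c), made alone, turns Theorem
\ref{thm-class} into a false statement, and so do all three together. This
holds whether the $w_i$ are averaged inside or outside the square root.
\end{proposition}

\subsection{Special cases}
The Berkson corollaries of DD, for a known error law and for Gaussian errors,
only evaluate the last two lines of Theorem \ref{thm-berk}. They therefore hold
with the smaller sampling term. The proof also applies to the finite sampler
that DD use in practice.

\begin{corollary}\label{cor-T}
Let $\P^i=\sum_{t=1}^T\xi_t\delta_{\tilde x_t}+\xi_{T+1}\delta_{w_i}$, where
the atoms $\tilde x_t\sim\F_{w_i}$ and the weight vector
$\xi\sim\Dir(c/T,\dots,c/T,1)$ are drawn independently, afresh for each $i$.
Then both theorems hold with $1/\sqrt{c+2}$ replaced by $\sqrt{1/(c+2)+1/T}$.
\end{corollary}

\section{Conclusion}
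Once $\P_{XY}$ is centred at its overall mean, the generalisation bound for
Robust-MEM reduces to one variance estimate and a convexity argument. The type
of ME enters only through the bias. This gives the Berkson theorem with a
smaller sampling term, and a corrected Classical theorem.

\newpage
\section*{Appendix}
\appendix

\section{Proofs}\label{app-proofs}
\subsection{Two lemmas for both error models}\label{app-common}

\begin{lemma}\label{lem-var}
Let $\Q$ be the average of independent random probability measures
$\Q_1,\dots,\Q_n$, and let $\kappa$ be a measurable kernel with $|\kappa|\le1$.
Then $\E\MMD^2_\kappa(\Q,\E\Q)\le1/n$. If every $\Q_i$ is a DP with
concentration $\alpha$, the bound improves to $1/(n(\alpha+1))$.
\end{lemma}

\begin{proof}
By independence the left-hand side is $n^{-2}\sum_iv_i$, where
$v_i:=\E\|\mu_{\Q_i}\|^2-\|\mu_{\E\Q_i}\|^2\le1$. For a DP, \eqref{eq-urn}
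gives
\[
\E\|\mu_{\Q_i}\|^2=\E\,\kappa(Z,Z')
\le\frac{1+\alpha\|\mu_{\E\Q_i}\|^2}{\alpha+1},
\]
so that $v_i\le1/(\alpha+1)$.
\end{proof}

\begin{lemma}\label{lem-main}
Let $\F':=\frac1n\sum_i\F'_{w_i}$ and
$\Delta:=\frac1n\sum_i\E\big[(\phi_X(x_i)-\mu_{\F'_{w_i}})\otimes\phi_Y(y_i)\big]$.
Under Assumptions \ref{asm-k} and \ref{asm-op},
\[
\frac{\Err}{2}\le\frac1{\sqrt n}+\frac{\Lambda}{\sqrt{n(c+2)}}
+\Lambda\,\E\MMD_{k_X^2}(\P_X^0,\F')+\|\Delta\|.
\]
\end{lemma}

\begin{proof}
The kernels $k$ and $k_X^2$ have feature maps $\phi_X(x)\otimes\phi_Y(y)$ and
$\phi_X(x)\otimes\phi_X(x)$. Integrating out $y$ gives
\begin{equation}\label{eq-operator}
\mu_{\P^0_\theta}-\mu_{\P_\theta}
=(I\otimes\mathcal C_\theta)\int\phi_X(x)\otimes\phi_X(x)\,(\P_X^0-\P_X)(dx),
\end{equation}
and $\|I\otimes\mathcal C_\theta\|\le\Lambda$. By the triangle inequality, for
all $\theta$ simultaneously,
\[
|L(\theta)-\widehat L(\theta)|\le\varepsilon
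:=\MMD_k(\P^0,\P_{XY})+\Lambda\MMD_{k_X^2}(\P_X^0,\P_X).
\]
As $\theta^\star$ minimises $\widehat L$, we have
$L(\theta^\star)\le\inf\widehat L+\varepsilon\le\inf L+2\varepsilon$, and so
$\Err\le2\,\E\varepsilon$.

The measures $\P^i\times\delta_{y_i}$ are independent, with means
$\E[\F'_{w_i}\times\delta_{y_i}]$, so $\mu_{\P^0}-\mu_{\E\P_{XY}}=\Delta$.
Given the data, $\P_X$ is an average of independent DPs with concentration
$c+1$, and its mean is $\F'$. The two halves of Lemma \ref{lem-var}, with the
triangle and Jensen inequalities, now give
\begin{align*}
\E\MMD_k(\P^0,\P_{XY})&\le\|\Delta\|+\frac1{\sqrt n},\\
\E\MMD_{k_X^2}(\P_X^0,\P_X)&\le\E\MMD_{k_X^2}(\P_X^0,\F')
 +\frac1{\sqrt{n(c+2)}}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm-berk} (\texttt{Berkson})}\label{app-berk}
\begin{proof}
For a law $\G$ on $\R^d$, define
\[
b(\G):=\Lambda\MMD_{k_X^2}(\F_N^0,\G)+\E\|\phi_X(N)-\mu_\G\|.
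\]
This is convex in $\G$, because embeddings are linear. Translation by $-w_i$
sends $x_i$ to $\nu_i$, the law of $x_i$ to $\F_N^0$, and $\F'_{w_i}$ to
$(c\,\F_N+\delta_0)/(c+1)$. Apply the triangle inequality over $i$, the bound
$\|\phi_Y\|\le1$ and translation invariance, and then convexity:
\[
\Lambda\MMD_{k_X^2}(\P_X^0,\F')+\|\Delta\|
\le b\left(\frac{c\,\F_N+\delta_0}{c+1}\right)
\le\frac{c}{c+1}\,b(\F_N)+\frac1{c+1}\,b(\delta_0).
\]
By Jensen's inequality, the expectations in $b(\F_N)$ and $b(\delta_0)$ are at
most the square roots of
\begin{align}
\E\|\phi_X(N)-\mu_{\F_N}\|^2
&=\Var[\F_N^0]+\MMD^2_{k_X}(\F_N^0,\F_N),\label{eq-prior}\\
\E\|\phi_X(N)-\phi_X(0)\|^2
&=2\big\langle\phi_X(0),\,\phi_X(0)-\mu_{\F_N^0}\big\rangle
\le2\MMD_{k_X}(\F_N^0,\delta_0),\label{eq-zero}
\end{align}
where \eqref{eq-zero} uses $\|\phi_X(N)\|=\|\phi_X(0)\|\le1$. Substituting into
Lemma \ref{lem-main} proves the theorem.
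\end{proof}

\subsection{Proof of Theorem \ref{thm-class} (\texttt{Classical})}
\begin{proof}
We again bound the last two terms of Lemma \ref{lem-main}. Let $\P_W^0$ be the
law of $W$. The measures $\P_W^0$ and $\P_X^0$ are the averages, over
$x\sim\P_X^0$, of the translates by $x$ of $\F_N^0$ and $\delta_0$. Hence
$\MMD_{k_X^2}(\P_X^0,\P_W^0)\le\MMD_{k_X^2}(\F_N^0,\delta_0)$. Since
$(c+1)\F'=c\,\F+\frac1n\sum_i\delta_{w_i}$, convexity and Lemma \ref{lem-var}
with $\Q_i=\delta_{w_i}$ give
\begin{equation}\label{eq-c1}
\E\MMD_{k_X^2}(\P_X^0,\F')\le\frac{c}{c+1}\,\E\MMD_{k_X^2}(\P_X^0,\F)
+\frac1{c+1}\left(\frac1{\sqrt n}+\MMD_{k_X^2}(\F_N^0,\delta_0)\right).
\end{equation}
Put $U:=\phi_X(X)-\mu_{\F_W}$. Splitting $\F'_W$ in the same way, and using
$\|\phi_X(W)-\phi_X(X)\|=\|\phi_X(N)-\phi_X(0)\|$ with \eqref{eq-zero}, we get
\begin{equation}\label{eq-c2}
\|\Delta\|\le\frac{c}{c+1}\,\big\|\E[U\otimes\phi_Y(Y)]\big\|
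+\frac1{c+1}\sqrt{2\MMD_{k_X}(\F_N^0,\delta_0)}.
\end{equation}
Write $U=A-B$, with $A:=\phi_X(X)-\mu_{\P_X^0}$ and
$B:=\mu_{\F_W}-\mu_{\P_X^0}$. As $\E A=0$, we have
$\|\E U\|^2=\|\E(A+B)\|^2\le\E\|A+B\|^2$. Let $(U',Y')$ be an independent copy
of $(U,Y)$. Since $|k_Y-\frac{1-s}2|\le\frac{1+s}2$,
\begin{align*}
\big\|\E[U\otimes\phi_Y(Y)]\big\|^2
&=\E\big[k_Y(Y,Y')\langle U,U'\rangle\big]
\le\tfrac{1-s}2\|\E U\|^2+\tfrac{1+s}2\,\E\|U\|^2\\
&\le\tfrac{1+s}2\,\E\big(\|A+B\|^2+\|A-B\|^2\big)\\
&=(1+s)\big(\Var[\P_X^0]+\E\MMD^2_{k_X}(\P_X^0,\F_W)\big),
\end{align*}
by the parallelogram law. Substitute this, \eqref{eq-c1} and \eqref{eq-c2} into
Lemma \ref{lem-main}.
\end{proof}

\begin{remark}
The last display can be replaced by
$\|\E[U\otimes\phi_Y(Y)]\|\le\sqrt V+\E\|B\|\le\sqrt2\,\E\sqrt{V+\|B\|^2}$,
where $V:=\Var[\P_X^0]$. So Theorem \ref{thm-class} also holds with the
expectation outside the square root and $\sqrt2$ in place of $\sqrt{1+s}$. For
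that variant we do not claim the factor $1$ when $s=0$.
\end{remark}

\subsection{Proof of Corollary \ref{cor-T}}
\begin{proof}
Condition on the data. Given also its atoms, $\P^i$ is a DP with concentration
$c+1$ and mean
$\G_i:=\big(\frac cT\sum_t\delta_{\tilde x_t}+\delta_{w_i}\big)/(c+1)$, and
$\E\G_i=\F'_{w_i}$. The law of total variance and Lemma \ref{lem-var} give
\[
\E\MMD^2_{k_X^2}(\P^i,\F'_{w_i})
=\E\MMD^2_{k_X^2}(\P^i,\G_i)+\E\MMD^2_{k_X^2}(\G_i,\F'_{w_i})
\le\frac1{c+2}+\frac1T.
\]
The proof of Lemma \ref{lem-main} uses only the independence of the $\P^i$,
their means and this variance.
\end{proof}

\section{Counterexamples for the \texttt{Classical} error model}\label{app-counter}

\begin{proof}[Proof of Proposition \ref{prp-counter}]
Let $\X=\R$, $\Y=[-1,1]$, $0\le a<1$ and $\sigma(x):=\cos\pi x$. Take
\[
k_X(x,x')=1-a^2+a^2\sigma(x-x'),\qquad k_Y(y,y')=yy',\qquad
g(\theta,x)=\theta_1+\theta_2\sigma(x),
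\]
with $\P_{g(\theta,x)}=\delta_{g(\theta,x)}$ and
$\Theta\subseteq\{|\theta_1|+|\theta_2|\le1\}$. In coordinates,
$\phi_X(x)=(\sqrt{1-a^2},\,a\cos\pi x,\,a\sin\pi x)$ and $\phi_Y(y)=y$. Both
assumptions hold, since $\mathcal C_\theta$ is the inner product with
$(\theta_1/\sqrt{1-a^2},\,\theta_2/a,\,0)$. When $a=0$ we take $\theta_2=0$ and
read $\theta_2/a$ as $0$. If $a=0$, or if $x$ is an integer $\Q$-almost surely,
then
\begin{equation}\label{eq-example}
\MMD_k^2(\Q,\Q_X\times\P_{g(\theta,\cdot)})
=(1-a^2)\big(\E_\Q[y-g(\theta,x)]\big)^2
+a^2\big(\E_\Q[\sigma(x)(y-g(\theta,x))]\big)^2.
\end{equation}
In each example $\E N=0$, the model contains the true regression function, and
$\inf L=0$. Also $\MMD_{k_X}(\P_X^0,\F_W)$ is constant, so the position of its
expectation is immaterial. For discrete priors, Bayes' rule is applied to
probability mass functions.

\emph{Change (a).} Take $a=0$, $n=1$ and $\Theta=[-1,1]\times\{0\}$, so that
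$\Lambda=1$. Let $X$, $N$ and the priors be Gaussian, and let $Y$ be an
independent uniform sign. Then $\theta_1^\star=y_1$ and $L(\theta)=|\theta_1|$,
so $\Err=1$. All MMD and variance terms in the bound vanish because
$k_X\equiv1$. After change (a), with or without (b) and (c), the bound is
$2/(c+1)+4/\sqrt{c+2}$. This is less than $1$ for $c=34$.

\emph{Change (b).} Take $a>0$, $X=Y=0$, $N$ uniform on $\{-1,1\}$ and $c=1/2$.
Use the true laws as priors, so that $\F_w=\delta_0$. Let $\Theta$ consist of
$\theta^0=(\frac12,-\frac12)$ and $\theta^1=(\frac12,\frac12)$. By
\eqref{eq-example}, $L(\theta^0)=0$ and $L(\theta^1)=1$. By the law of large
numbers, as $n\to\infty$,
\[
\widehat L(\theta^0)=\P_X(\{-1,1\})\to\tfrac23,\qquad
\widehat L(\theta^1)=\P_X(\{0\})\to\tfrac13
\]
in probability, so $\Err\to1$. The first line of the bound tends to $0$ and the
second is $0$. Finally, $\MMD_{k_X}(\F_N^0,\delta_0)=2a$ and
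$\MMD_{k_X^2}(\F_N^0,\delta_0)\le\sqrt8\,a$. Without its factor $\Lambda$, the
last line is therefore less than $1$ for small $a$.

\emph{Change (c).} Take $0<a<3/4$, $X$ uniform on $\{0,1\}$, $N=0$ and
$Y=\sigma(X)$. Use the uniform prior for $X$, and the prior error law with
masses $\frac37,\frac17,\frac37$ at $-1,0,1$. Then
$\F_w=\frac14\delta_w+\frac34\delta_{1-w}$, and
\[
\E\F_W=\P_X^0,\qquad \Var[\P_X^0]=a^2,\qquad
\MMD^2_{k_X}(\P_X^0,\F_W)=a^2/4.
\]
Lemma \ref{lem-var} gives $\E\MMD_{k_X^2}(\P_X^0,\F)\le n^{-1/2}$. Without the
factor $\sqrt{1+s}$, the limit of the bound as $n\to\infty$ is therefore at
most $\sqrt5\,a$. On the other hand, with $r:=(1-c/2)/(c+1)$,
\eqref{eq-example} and the law of large numbers give
\[
L(\theta)^2=(1-a^2)\theta_1^2+a^2(1-\theta_2)^2,\qquad
\widehat L(\theta)^2\to M(\theta):=(1-a^2)\theta_1^2+a^2(r-\theta_2)^2
\]
in probability. Let $\Theta$ consist of $\theta^0=(0,1)$ and
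$\theta^1=(\frac{4a}3,\frac{4a}3-1)$. As $a\to0$ and $c\to\infty$,
\[
\frac{M(\theta^0)}{a^2}\to\frac{81}{36},\qquad
\frac{M(\theta^1)}{a^2}\to\frac{73}{36},\qquad
\frac{L(\theta^1)^2}{a^2}\to\frac{52}9>5.
\]
Fix $a$ small and $c$ large. Then $\theta^\star=\theta^1$ with probability
tending to one as $n\to\infty$, and $\Err\to L(\theta^1)>\sqrt5\,a$.
\end{proof}

\end{document}
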